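# *From Weisfeiler–Leman to Isomorphism*: The discriminative power of the graph homomorphism distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

With Weisfeiler–Leman (WL) colors as vertex attributes, the graph homomorphism distortion separates every pair of graphs of equal order that the WL test separates. This guarantee says nothing about graphs that the test confuses. We show that, on such graphs, the WL pseudo-metric can typically be replaced in the lower bound by the isomorphism metric. Specifically, we prove that (i) a sharper, efficiently computable lower bound holds for all graphs, (ii) in WL classes with a fixed number of colors and bounded or proportionally growing degrees, apart from one explicit family, almost every graph is identified up to isomorphism *exactly when* it does not contain its own color graph, and (iii) the share of identified graphs has an explicit limit for bounded degrees and, for loopless color graphs, an explicit threshold for growing degrees.

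## 1 Introduction

Expressivity in graph learning is usually measured against the WL test, which returns a single bit. To obtain a graded alternative, Carrasco et al. (2025) introduced the *graph homomorphism distortion* $\mathrm{d_{HD}}$. Their main theorem compares it with the WL pseudo-metric and with the Hausdorff distance between attribute sets. For WL colors as attributes and connected graphs of equal order, it reads

$$\mathrm{d_{WL}}(G,H)\le \mathrm{d_H}(V(G),V(H))\le \mathrm{d_{HD}}(G,H). \tag{1}$$

Both lower bounds vanish when $G$ and $H$ are WL-equivalent. Carrasco et al. give individual pairs on which $\mathrm{d_{HD}}$ does better, and they prove completeness when the attributes already determine the rooted isomorphism type. This leaves open how much the homomorphisms add to the colors.

**Looking inside a WL class.** Almost all graphs are identified by WL (Babai et al., 1980), so sampling from all graphs cannot answer this question. We instead fix the output of the test and sample from the graphs that share it. These are the equitable random graphs of Newman & Martin (2014).

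The question then becomes one about retracts. Cores of uncolored binomial random graphs were studied by Koubek & Rödl (1984), Bonato & Prałat (2009), and Wang (2026). For regular graphs, Knauer & Puig i Surroca (2025) construct rigid examples, and Isaev et al. (2026) study canonical labeling of random ones. Closest in spirit are the sparse random blow-ups of Nešetřil & Zhu (2004), whose homomorphisms into targets of *bounded* order are governed by the base graph. In our setting the target is the random graph itself.

Our **contributions** are as follows:

- We insert a new pseudo-metric between $\mathrm{d_{WL}}$ and $\mathrm{d_{HD}}$ for all graphs, and we characterize the color types on which $\mathrm{d_{HD}}$ is complete.
- We replace $\mathrm{d_{WL}}$ by the isomorphism metric for almost every graph of a WL class, subject to a single obstruction that is necessary and sufficient. Degrees may grow almost linearly.
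- We determine how often the obstruction occurs.

## 2 Background

Unless stated otherwise, graphs are finite, simple, and connected. Color refinement starts from a constant coloring $c_0$ and sets $c_{r+1}(v)=(c_r(v),\{\!\{c_r(u):u\in N(v)\}\!\})$. The *color* $c(v)$ is the whole sequence $(c_r(v))_r$, so colors can be compared across graphs. We encode distinct colors by distinct integers.

**Definition 1** (Homomorphism distortion; Carrasco et al., 2025). With $\inf\emptyset=\infty$, let
$$\operatorname{dis}(G,H)=\inf_{\varphi\in\operatorname{Hom}(G,H)}\max_{v\in V(G)}|c(v)-c(\varphi(v))|,$$
and let $\mathrm{d_{HD}}(G,H)=\max(\operatorname{dis}(G,H),\operatorname{dis}(H,G))$.

From here on, *all homomorphisms preserve colors*. Thus $\mathrm{d_{HD}}(G,H)=0$ if there are homomorphisms in both directions, and $\mathrm{d_{HD}}(G,H)\ge1$ otherwise. The $\{0,1\}$-valued distances $\mathrm{d_{WL}}$ and $\mathrm{d}_{\simeq}$ vanish for equal color histograms and for isomorphic graphs, respectively. We compare graphs of equal order. The pair $C_4,C_6$ shows that (1) also needs this assumption.

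A color $i$ determines the number $d_{ij}$ of neighbors of color $j$. We number the colors of a graph $1,\dots,q$ and call $D=(d_{ij})$ its *type*. The *color graph* $Q$ has the colors as vertices and an edge $ij$ whenever $d_{ij}>0$. It is connected and may have loops, which we count as cycles. The class sizes satisfy $n_id_{ij}=n_jd_{ji}$, so $D$ determines the proportions $\alpha_i=n_i/n$.

We write $\mathcal W_n(D)$ for the set of graphs of type $D$ on $\{1,\dots,n\}$. These sets are exactly the WL classes of connected graphs. If $t$ is a positive integer, a vertex partition with neighbor counts $tD$ is again the partition into colors. Indeed, refinement can be run on the matrix, and scaling does not change which rows are separated.

WL already determines trees and unicyclic graphs among connected graphs. *We therefore assume throughout that the number $m$ of edges exceeds $n$.*

## 3 The Homomorphism Distortion Inside a WL Class

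The strongest statement of the form (1) would have isomorphism on its left-hand side.

**Definition 2** (Identification). A graph $G$ is *identified* if $\mathrm d_\simeq(G,H)\le\mathrm{d_{HD}}(G,H)$ for every graph $H$ of the same order.

For an identified graph, $\mathrm{d_{HD}}$ with $1$-WL colors makes every distinction that $k$-WL makes, for all $k$ at once. All proofs are in the appendix.

### 3.1 A sharper bound for all graphs

Call an equivalence relation $\sim$ on $V(G)$ *closed* if $u\sim u'$, $v\in N(u)$, $v'\in N(u')$, and $c(v)=c(v')$ together imply $v\sim v'$. The *fold* of $G$ is its quotient by the smallest closed relation, in the manner of Stallings (1983). It is a colored graph, possibly with loops, and repeated merging computes it in polynomial time. Let $\mathrm{d_{fold}}(G,H)$ be $0$ if the folds are isomorphic and $1$ otherwise.

Call a type *thin* if no vertex of the $2$-core has two neighbors of the same color in the $2$-core.

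**Proposition 1** (Worst-case power).

1. For all graphs of equal order, $\mathrm{d_{WL}}\le\mathrm{d_{fold}}\le\mathrm{d_{HD}}$.
2. If $G$ has thin type, then $\mathrm{d_{fold}}(G,\cdot)=\mathrm d_\simeq(G,\cdot)$, so $G$ is identified.
3. Every type that is not thin has infinitely many graphs that are not identified.

Beyond thin types, then, the most one can ask is that *almost every* graph is identified.

### 3.2 Discriminative power: Isomorphism and its one obstruction

We write $Q\subseteq G$ if there is a homomorphism $Q\to G$, that is, a copy of $Q$ with one vertex of each color. This never happens when $Q$ has a loop. The coloring is a homomorphism $G\to Q$, so all graphs of a class that contain $Q$ are at distance zero from one another. Our main result says that this is typically the only way in which identification fails.

Fix a type $D_0$ and $\xi>0$. Let $D=tD_0$ for an integer $t=t(n)$ with $1\le t\le n^{1-\xi}$. Limits are taken over those $n$ for which $\mathcal W_n(D)\ne\emptyset$. We call $D$ *exceptional* if the only cycle of $Q$ is a loop $ii$ and $d_{ii}\le5$.

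**Theorem 1** (Discriminative power within a class). *If $D$ is not exceptional, then all but an $o(1)$ fraction of the graphs $G\in\mathcal W_n(D)$ satisfy*
$$\Big(\mathrm d_\simeq(G,H)\le\mathrm{d_{HD}}(G,H)\ \text{ for every graph $H$ of order } n\Big)\iff Q\not\subseteq G.$$

Only $G$ is random here. The graph $H$ may be chosen after seeing $G$.

### 3.3 The share of identified graphs

Let $p_n$ be the fraction of identified graphs in $\mathcal W_n(D)$. For loopless $Q$, let $\rho$ be the maximum of $|E(F)|/|V(F)|$ over its nonempty subgraphs $F$.

**Corollary 1** (Limits and thresholds).

1. If $Q$ is a tree, then $\mathrm{d_{HD}}$ vanishes on $\mathcal W_n(D)$.
2. If $Q$ has a loop, then $\liminf p_n>0$, and $p_n\to1$ unless $D$ is exceptional.
3. If $Q$ is loopless and has a cycle, then $p_n\to1$ for $t\ll n^{1-1/\rho}$, and $p_n\to0$ for $t\gg n^{1-1/\rho}$.
4. If $t$ is constant and the only cycle of $Q$ is $1,2,\dots,\ell$ with $\ell\ge3$, then $p_n\to\exp(-d_{12}d_{23}\cdots d_{\ell1})$.

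For a fixed type, the cycles of $Q$ therefore decide how far (1) can be improved. With no cycle it is an equality on the class. With one cycle a positive share of the class is identified, and with two or more almost all of it is. Higher degrees can remove this gain: for $Q=K_4$, it disappears at $t\approx n^{1/3}$.

## 4 Discussion

Inequality (1) shows that the homomorphism distortion loses nothing relative to WL. Our results measure what it gains. On typical graphs of a fixed type with two cycles in its color graph, it recovers the whole isomorphism type from attributes that separate nothing within the class.

**Limitations and future work.** For exceptional types we prove only that a positive share is identified. Some exception is necessary. A positive fraction of cubic graphs contain a triangle, and by Brooks' theorem those of order greater than four are all at distance zero from one another. We also keep the number of colors fixed and scale all degrees by a common factor. Finally, Theorem 1 concerns discriminative power and gives no efficient algorithm for evaluating $\mathrm{d_{HD}}$.

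---

# Appendix

## A Extended Background

**Retractions.** A *retraction* is an idempotent endomorphism. It is *minimal* if no endomorphism has a smaller image. Minimal retractions exist because every endomorphism has an idempotent power. The following fact is standard (Hell & Nešetřil, 2004).

**Lemma 1.** *Let $S$ be the image of a minimal retraction of $G$. If $\mathrm{d_{HD}}(G,H)=0$, then $H$ retracts onto an induced copy of $G[S]$. In particular, $G$ is identified if $S=V(G)$.*

*Proof.* Take $f\colon G[S]\to H$ and $g\colon H\to G[S]$. By minimality $gf$ is bijective, hence an automorphism. So $f$ is an induced embedding, and $f(gf)^{-1}g$ retracts $H$ onto its image. ∎

**Removing leaves.** Suppose that color $i$ has degree one and its neighbors have color $j$. Then $j\ne i$, and every vertex of color $j$ carries exactly $d_{ji}$ leaves of color $i$. Delete this color and keep all other labels.

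This preserves $m-n$, connectivity, the cycles of $Q$, and whether $Q\subseteq G$. Homomorphisms and isomorphisms restrict to the smaller graphs and extend back. Every smaller graph has the same number of extensions, so uniform distributions stay uniform.

By repetition, a fixed type can be assumed *reduced*: all degrees are at least two. For reduced types, colors are simply labels with neighbor counts $D$.

**The random model.** Fix classes $V_1,\dots,V_q$ of sizes $n_i$, with union $V$. In Appendices C–E, $G$ is uniform among the simple, possibly disconnected graphs with these classes and neighbor counts $D$. The edge sets belonging to different edges of $Q$ are independent.

We will see that $G$ is connected with high probability (w.h.p.). Hence limiting probabilities in this model equal limiting fractions of $\mathcal W_n(D)$. We write $\Delta$ for the maximum degree and $e(A,B)$ for the number of edges between disjoint sets. Constants may depend on the fixed type and on $\xi$.

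## B Proof of the Worst-Case Results

*Proof of Proposition 1.* **Item 1.** Having equal colors is a closed relation, so the fold inherits the colors. Isomorphic folds have the same colors. The graphs then have the same type and, having equal order, the same histogram.

In a fold, each vertex of color $i$ has exactly one neighbor of color $j$ whenever $d_{ij}>0$. A homomorphism $G\to H$ pulls closed relations back to closed relations, so it induces a homomorphism of folds. This map is bijective on neighborhoods, hence surjective by connectivity. If $\mathrm{d_{HD}}(G,H)=0$, there are such surjections in both directions, so they are isomorphisms.

**Item 2.** Relate two vertices if they have the same color and the same nearest vertex in the $2$-core. For a thin type this relation is closed. So the fold leaves the $2$-core, which is a union of color classes, unchanged. The colored $2$-core and $D$ determine $G$.

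**Item 3.** We may assume that $D$ is reduced and has an entry of at least two. Let $S$ be a component of the bipartite double cover of $Q$, colored by projection. Take the class sizes $n_i$ of any graph of type $D$. Replace each vertex of $S$ of color $i$ by $n_i$ copies. Replace each edge by a bipartite graph with degrees $d_{ij},d_{ji}$ in which the first copies are adjacent.

The component $G_0$ containing the first copies has type $D$ and retracts onto a copy of $S$. It properly contains $S$ and has minimum degree at least two, so its cycle rank exceeds that of $S$. Its cycle rank is also at least two. Extend a spanning tree of $S$ to one of $G_0$, and choose distinct non-tree edges $e,e'$ with $e\notin E(S)$.

Form an $N$-sheeted cover of $G_0$ by assigning the cyclic shift to $e$, a permutation $\pi$ fixing sheet $1$ to $e'$, and the identity to all other edges. Each such cover is connected, has type $D$, contains $S$, and maps to $S$. So these $(N-1)!$ covers are at distance zero from one another.

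A graph, a map from it to $G_0$, and a base vertex together determine at most one $\pi$, since the shift recovers the numbering of the sheets. Each isomorphism class therefore accounts for only $e^{O(N)}$ permutations. For large $N$, the covers are not all isomorphic. ∎

## C Proofs for Bounded Degrees

In this section $D$ is fixed and reduced, and $m/n>1$ is constant. A *branch vertex* has degree at least three. By following a path in $Q$, every vertex is within distance $q$ of a branch vertex. Let $R=\Delta^{2q+2}$, which bounds the size of a ball of radius $2q+1$.

### C.1 General properties of the model

We use the pairing model (Bollobás, 2001). Each $v\in V_i$ receives $d_{ij}$ half-edges of kind $(i,j)$. The half-edges of kind $(i,j)$ are matched uniformly with those of kind $(j,i)$, or among themselves if $i=j$. Conditioned on being simple, the result is $G$. Since $M(M-1)\cdots(M-k+1)\ge(M/e)^k$ and $(M-1)(M-3)\cdots(M-2k+1)\ge(M/2e)^k$, we have

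$$\Pr(k\text{ prescribed pairs all occur})\le(C/n)^k\quad\text{for all }k. \tag{2}$$

**Lemma 2** (Local structure).

1. *The numbers of cycles with given color patterns converge jointly to independent Poisson variables with finite means. In particular, for fixed $g$, the probability of girth at least $g$ is bounded away from zero.*
2. *For each $\eta\in(0,1]$ there is $\delta>0$ such that w.h.p. any $s\le\delta n$ vertices span at most $(1+\eta)s$ edges. In particular, for fixed $K$, w.h.p. every connected subgraph on at most $K$ vertices has at most one cycle.*

*Proof.* A pattern of length $\ell$ has $(a+o(1))n^\ell$ placements on half-edges, each of probability $(b+o(1))n^{-\ell}$. For vertex-disjoint cycles these constants multiply. A family of distinct cycles that are not vertex-disjoint has more edges than vertices, so by (2) such families contribute $O(1/n)$. The joint factorial moments therefore converge to the Poisson ones.

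For item 2, put $k=\lfloor(1+\eta)s\rfloor+1$. The failure probability for a given $s$ is at most
$$\binom ns\binom{\Delta^2s^2}{k}(C/n)^k\le\big(C'(s/n)^\eta\big)^s.$$
If $C'\delta^\eta\le1/2$, the sum over $s\le\delta n$ is $o(1)$. The last claim follows by taking $\eta<1/K$. ∎

By item 1, events that hold w.h.p. for the pairing also hold w.h.p. for $G$.

Let $\sigma$ map $V$ to a fixed finite set. Let $\mu_i$ be the law of $\sigma(v)$ for uniform $v\in V_i$, with entropy $E_i$. Let $\mu_{ij}$ be the joint law of the labels at the two ends of a uniform half-edge of kind $(i,j)$, with mutual information $I_{ij}$. The next lemma is a version of the edge–vertex entropy inequality (Backhausz & Szegedy, 2018; Backhausz et al., 2019).

**Lemma 3** (Entropy). *W.h.p. every $\sigma$ satisfies*
$$\Phi:=\tfrac12\sum_{i,j}\alpha_id_{ij}I_{ij}-\sum_i\alpha_iE_i\le n^{-1/2}.$$

*Proof.* There are $n^{O(1)}$ possible families of laws. Fix one. At most $\exp(\sum_in_iE_i)$ labelings have the given $\mu_i$.

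Fix such a labeling and an edge $ij$. Put $M=n_id_{ij}$ and $M_{ab}=M\mu_{ij}(a,b)$, with row and column sums $M_{a\cdot}$ and $M_{\cdot b}$. For $i\ne j$ and $i=j$, respectively, the probability of obtaining $\mu_{ij}$ is
$$\frac{\prod_aM_{a\cdot}!\prod_bM_{\cdot b}!}{M!\prod_{a,b}M_{ab}!}\qquad\text{and}\qquad\frac{\prod_aM_{a\cdot}!}{(M-1)!!\prod_{a<b}M_{ab}!\prod_a2^{M_{aa}/2}(M_{aa}/2)!}.$$
By Stirling's formula these equal $n^{O(1)}e^{-MI_{ij}}$ and $n^{O(1)}e^{-MI_{ij}/2}$. So the expected number of labelings with $\Phi>n^{-1/2}$ is at most $n^{O(1)}e^{-\sqrt n}$. ∎

A *cocycle* modulo $k$ assigns $\omega(i,j)=-\omega(j,i)\in\mathbb Z_k$ to each edge $ij$ of $Q$. It is *exact* if it has a *potential* $\tau$, meaning that $\omega(i,j)=\tau(j)-\tau(i)$ on all edges. A labeling $\sigma\colon V\to\mathbb Z_k$ *violates* the edge $uv$ if $\sigma(v)-\sigma(u)\ne\omega(c(u),c(v))$.

**Lemma 4** (Global structure).

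1. *For each non-exact $\omega$ there is $h_\omega>0$ such that w.h.p. every labeling violates more than $h_\omega n$ edges.*
2. *For each $\varepsilon>0$ there is $h(\varepsilon)>0$ such that w.h.p. every set $U$ with $e(U,V\setminus U)\le h(\varepsilon)n$ has $|U|<\varepsilon n$ or $|U|>(1-\varepsilon)n$.*
3. *W.h.p. $G$ is connected.*
4. *If some $d_{ii}\ge6$, there is $h>0$ such that w.h.p. every labeling with three labels gives equal labels to the ends of more than $hn$ edges.*

*Proof.* Consider the compact set of families $(\mu_i,\mu_{ij})$ of laws on $\mathbb Z_k$ and $\mathbb Z_k^2$ with matching marginals. Suppose that $\Phi\le0$ and that no $\mu_{ij}$ gives mass to a violating pair. Then $I_{ij}=E_i=E_j$ on each edge of $Q$. All $E_i$ thus equal some $E$, and $\Phi=(m/n-1)E$ forces $E=0$. So the $\mu_i$ are point masses at the values of a potential.

By compactness, if $\Phi$ and the violating mass are below a small enough constant, then a potential exists and the family is as close as we like to such point masses. With Lemma 3 this proves item 1. Taking $k=2$ and $\omega=0$, whose potentials are constant, proves item 2.

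Every component has color proportions $\alpha_i$, hence $m/n>1$ edges per vertex. By Lemma 2 it has more than $\delta n$ vertices, for some $\delta\le1/2$. By item 2 it has more than $n/2$ vertices. This proves item 3.

Item 4 is the classical first-moment bound of Molloy and Reed. Apply Lemma 3 to the pairing on $V_i$ alone, which gives $3I_{ii}\le\log3+o(1)$. If $\mu_{ii}$ vanishes on the diagonal, Jensen's inequality gives
$$I_{ii}\ge-\log\Big(1-\sum_a\mu_i(a)^2\Big)\ge\log\tfrac32.$$
Since $(3/2)^3>3$, compactness bounds the diagonal mass away from zero. ∎

### C.2 The two kinds of retraction

For a retraction $\varphi$ and a vertex $x$ in its image, let $w_x=|\varphi^{-1}(x)|$ and let $d_x$ be the degree of $x$. All vertices in this fiber have degree $d_x$.

**Lemma 5** (Fiber sizes). *There is $C_0$ such that w.h.p. every retraction satisfies*
$$\Sigma:=\sum_x(d_x-2)(w_x-1)\log(n/w_x)\le C_0n.$$

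*Proof.* A retraction with $s$ fibers gives $s!$ ordered partitions of $V$ into monochromatic blocks. Each comes with a loopless graph $F$ on the blocks such that $\deg_F(x)\le d_x$ and every edge of $G$ lies over an edge of $F$. We bound the expected number of these objects, weighted by $1/s!\le e^nn^{-s}$.

There are $e^{O(n)}$ sequences of block sizes and colors. Fix one.

- There are at most $n!/\prod_xw_x!\le\prod_x(n/w_x)^{w_x}$ ordered partitions.
- Each $F$ arises from a partial matching on $L=\sum_xd_x\le\Delta n$ points. So there are at most $2^LL^{L/2}\le e^{O(n)}\prod_xn^{d_x/2}$ choices of $F$.
- To specify a pairing over $F$, first let each half-edge choose the block of its partner, in at most $\Delta^{2m}$ ways. If $k_{xy}$ pairs are to lie over $xy$, they can be formed in $k_{xy}!\le(\Delta w_x)^{k_{xy}/2}(\Delta w_y)^{k_{xy}/2}$ ways. This gives at most $e^{O(n)}\prod_xw_x^{d_xw_x/2}$ pairings.
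- By (2), each pairing has probability at most $(C/n)^m$, where $m=\sum_xd_xw_x/2$.

The weighted product is at most
$$e^{O(n)}\prod_x\Big(w_x\,(w_x/n)^{w_x-1}\Big)^{d_x/2-1}\le e^{O(n)-\Sigma/2},$$
because $\prod_xw_x\le e^n$. For large $C_0$, the sum over sequences with $\Sigma>C_0n$ is $o(1)$. ∎

**Lemma 6** (Collapse). *For each $\varepsilon\in(0,1/4)$ there is $K$ such that the following holds w.h.p. Every retraction that moves more than $\varepsilon n$ branch vertices maps more than $(1-\varepsilon)n$ vertices into a connected set $Y$ with $|Y|\le K$.*

*Proof.* Put $\varepsilon'=\min(\varepsilon/2,h(\varepsilon)/\Delta)$ and $\theta=\min(\varepsilon/2,h(\varepsilon')/(2\Delta R))$. Choose $L>1$ with $2C_0/\log L\le\theta$, and put $K=LR$.

Call a vertex *heavy* if its fiber has at least $n/L$ elements, *single* if its fiber has one element, and *medium* otherwise. By Lemma 5, at most $\theta n$ branch vertices are medium. Single vertices are fixed, because $v$ and $\varphi(v)$ share a fiber.

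Let $Y'$ be the set of vertices within distance $2q+1$ of the image of a heavy vertex. Then $|Y'|\le K$. Choose a nearest branch vertex $b(v)$ for each $v$, and let $U=\{v:b(v)\text{ is heavy}\}$. Then $\varphi(U)\subseteq Y'$.

Suppose that $uv$ is an edge with $u\in U$ and $v\notin U$. Then $b(v)$ is within distance $2q+1$ of $b(u)$, so it is either medium or a single vertex of $Y'$. Hence, for large $n$,
$$e(U,V\setminus U)\le\Delta R(\theta n+K)\le h(\varepsilon')n.$$
If $|U|<\varepsilon'n$, then at most $(\varepsilon'+\theta)n\le\varepsilon n$ branch vertices move, contrary to assumption. So Lemma 4 gives $|U|>(1-\varepsilon')n$.

Now consider the preimages of the components of $G[Y']$. No edge joins two of them, so any union of them has at most $\Delta\varepsilon'n\le h(\varepsilon)n$ outgoing edges. If each had fewer than $\varepsilon n$ vertices, some union would have size in $[\varepsilon n,2\varepsilon n)$, contradicting Lemma 4. So one has at least $\varepsilon n$ vertices, and hence more than $(1-\varepsilon)n$. ∎

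When there are vertices of degree two, small parts of $G$ can fold away with positive probability. The next lemma shows that this does not prevent identification.

**Lemma 7** (Reconstruction). *There is $\varepsilon_0\in(0,1/4)$ such that the following holds w.h.p. If a minimal retraction moves at most $\varepsilon_0n$ branch vertices, then $G$ is identified.*

*Proof.* Let $\varphi$ be such a retraction, with image $S$. For a component $U$ of $G-S$, let $A_U$ be the graph formed by the edges meeting $U$. Let $N_U\ne\emptyset$ be the set of neighbors of $U$ in $S$. Define the positive integer
$$x(U)=|E(A_U)|-|U|=\tfrac12\sum_{v\in U}(\deg v-2)+\tfrac12e(U,S). \tag{3}$$

*Step 1: $x(U)=1$.* Each vertex of $U$ is within distance $q$ of a branch vertex of $U$, or of a vertex of $U$ adjacent to $S$. Hence $|U|\le2Rx(U)$.

Vertices of degree two form paths with at most $2q$ vertices. Since $U$ is connected and has at most $\varepsilon_0n$ branch vertices, we also have $|U|\le3q\Delta(\varepsilon_0n+1)$.

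The graph $\varphi(A_U)\subseteq G[S]$ is connected and contains $N_U$. So $\widehat U=A_U\cup\varphi(A_U)$ has at most $(\Delta+2)|U|$ vertices and satisfies
$$|E(\widehat U)|-|V(\widehat U)|\ge x(U)-1.$$
Apply Lemma 2 with $\eta=1/(8R(\Delta+2))$, choosing $\varepsilon_0$ so small that $|V(\widehat U)|\le\delta n$. This gives $x(U)-1\le x(U)/4$. Hence $x(U)=1$ and $|U|\le2R$.

*Step 2: the components are few and far apart.* Adding $A_U$ to a spanning tree of $\varphi(A_U)$ creates a cycle. It has length at most $2R(\Delta+2)$, meets $U$, and meets no other component of $G-S$. By Lemma 2, the limiting probability of having more than $L$ such cycles tends to zero as $L\to\infty$. It therefore suffices to argue for a fixed $L$, assuming $|V\setminus S|\le2RL$.

For $U\ne U'$, the sets $N_U$ and $N_{U'}$ have distance greater than $2RL+1$ in $G[S]$. Otherwise $\widehat U$, $\widehat{U'}$, and a connecting path would form a subgraph of bounded size with more edges than vertices.

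*Step 3: matching the components.* Let $H$ have order $n$ and $\mathrm{d_{HD}}(G,H)=0$. It has type $D$, and by Lemma 1 we may assume that it retracts onto $H[S]=G[S]$.

Call a pair (vertex of $S$, color of a neighbor outside $S$) a *slot*. Since $D$ fixes all neighbor counts, $G$ and $H$ have the same multiset of slots.

Let $W$ be a component of $H-S$. Its neighbors in $S$ are within distance $2RL+1$ of one another in $H$, and hence in the retract $G[S]$. So they lie in a single $N_U$. Every $N_U$ is used by some $W$, and $x(W)\ge1$ by (3). Moreover,
$$\sum_Wx(W)=(m-|E(G[S])|)-(n-|S|)=\sum_Ux(U).$$
It follows that each $U$ corresponds to exactly one $W$, that $x(W)=1$, and that $U$ and $W$ fill the same slots.

*Step 4: the slots determine the component.* By (3), a component with $x=1$ has one of two shapes. With two slots, it is a path of vertices of degree two. With one slot, it is a path leading to a vertex of degree three, whose other two edges are joined through vertices of degree two.

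Walk through vertices of degree two without backtracking, and record the ordered pair of colors on each edge. By $D$, each pair determines the next until a branch vertex is reached. No pair repeats, because otherwise the walk would never reach a branch vertex. The first and last pairs therefore determine the length and colors of such a path.

For two slots, the slots prescribe these pairs. For one slot, the slot determines the path to the branch vertex. Then $D$ prescribes the colors of its other two neighbors, and hence the path joining them. So the identity on $S$ extends to an isomorphism $G\to H$. ∎

### C.3 Ruling out a collapse

**Proposition 2.** *For fixed non-exceptional $D$, w.h.p. $G$ is identified or $Q\subseteq G$. For exceptional $D$, the probability that $G$ is identified is bounded away from zero.*

*Proof.* If $Q$ is a tree, it embeds greedily in $G$. Otherwise, by Lemma 7, we need only consider a retraction $\varphi$ that moves more than $\varepsilon_0n$ branch vertices. For every fixed $\varepsilon\le\varepsilon_0$, Lemma 6 supplies a connected set $Y$ of bounded size that receives more than $(1-\varepsilon)n$ vertices. By Lemma 2, $G[Y]$ has at most one cycle. For any such set $Y$ we have:

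> $(\ast)$ If $G[Y]$ is a tree, or a cocycle $\omega$ sums to zero along its cycle, then some labeling of $G$ violates at most $\Delta\varepsilon n$ edges.

Indeed, some labeling $\sigma_0$ of $Y$ violates no edge of $G[Y]$. Extend $\sigma_0\circ\varphi$ arbitrarily from $\varphi^{-1}(Y)$ to $V$.

*Case 1: $Q$ has at least two cycles.* The cocycles modulo $2$ form a space of dimension $|E(Q)|\ge q+1$. The exact ones form a subspace of dimension $q-1$. The hypothesis of $(\ast)$ is at most one linear condition, so some non-exact $\omega$ satisfies it. This contradicts Lemma 4 if $\Delta\varepsilon$ is smaller than each of the finitely many constants $h_\omega$.

*Case 2: the only cycle is a loop $ii$.* If $d_{ii}\ge6$, pull back a proper $3$-coloring of $G[Y]$. For small $\varepsilon$ this contradicts item 4 of Lemma 4.

If $d_{ii}\le5$, take $\omega\equiv1$ modulo $2$. It is not exact because of the loop. Choose $\Delta\varepsilon\le h_\omega/2$ and a constant $g\ge2m/(h_\omega n)$. With probability bounded away from zero, $G$ has girth at least $g$.

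In that event, if $G[Y]$ has a cycle, then one of its edges is the image of at most $m/g$ edges of $G$. Delete that edge, $2$-color the remaining tree, and pull back. The labeling violates at most $h_\omega n$ edges, contradicting Lemma 4.

*Case 3: the only cycle is $1,\dots,\ell$ with $\ell\ge3$.* Call a walk *forward* if its colors follow this cycle in order. A forward cycle of length $\ell$ extends greedily to a copy of $Q$, so it suffices to find one.

Apply Lemma 6 with $\varepsilon_1=\min(\varepsilon_0,\min_i\alpha_i/2)$ to obtain $K_1$ and $Y_1$. Start at a uniform vertex of $V_1$ and repeatedly move to a uniform neighbor of the next color. Each position is uniform on its color class, so it lies in $\varphi^{-1}(Y_1)$ with probability at least $1/2$.

Some forward walk with $2K_1+2$ positions therefore has more than $K_1$ of them in $\varphi^{-1}(Y_1)$. Its image repeats a vertex of $Y_1$. This gives a closed forward walk $Z$ that meets $Y_1$ and has length at most $2K_1+1$. It contains a forward cycle of length $k\ell$ with $1\le k\le K_1$.

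For $2\le j\le K_1$, let $\omega_j$ be the cocycle modulo $j$ with $\omega_j(\ell,1)=1$ that vanishes on all other edges. It is not exact. Choose $\varepsilon_2\le\varepsilon_1$ with $\Delta\varepsilon_2\le h_{\omega_j}$ for all these $j$, and apply Lemma 6 again to obtain $Y_2$.

The sets $Y_1$ and $Y_2$ intersect, since each receives more than half of the vertices. So $Y=Y_1\cup Y_2\cup V(Z)$ is connected and of bounded size, and its only cycle is the forward cycle just found. If $k\ge2$, then $\omega_k$ sums to $k\equiv0$ along this cycle, and $(\ast)$ contradicts Lemma 4. Hence $k=1$. ∎

## D Proofs for Growing Degrees

Now let $t\to\infty$ with $t\le n^{1-\xi}$. We may assume $\xi\le1/3$. Every nonzero $d_{ij}$ lies between $t$ and $\Delta=O(t)$. The pairing is now rarely simple, so we work directly with $G$ and use switchings (McKay, 1981).

**Lemma 8** (Switching estimates). *There are constants $C,\delta,\gamma>0$ with the following properties for large $n$.*

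1. *Any set $F$ of at most $\delta nt$ pairs satisfies $\Pr(F\subseteq E(G))\le(Ct/n)^{|F|}$.*
2. *Let $ij\in E(Q)$, and let $P$ be a set of at least $n^2/\log^3t$ pairs of distinct vertices with colors $i,j$. With $\mu=t|P|/n$, we have $\Pr(|E(G)\cap P|\le\gamma\mu)\le2^{1-\gamma\mu}$.*

*Proof.* **Item 1.** Suppose that $G$ contains $F$ and another edge $uv$ with $u\in V_i$ and $v\in V_j$. Choose an edge $u'v'\notin F$ with $u'\in V_i$, $v'\in V_j$, and no end equal or adjacent to $u$ or $v$. Replace $uv,u'v'$ by $uv',u'v$.

There are at least $n_id_{ij}-2|F|-O(t^2)=\Omega(nt)$ choices. Each result contains $F$ and arises in at most $\Delta^2$ ways. So $\Pr(uv\in E(G)\mid F\subseteq E(G))\le Ct/n$, and induction finishes the proof.

**Item 2.** Let $\pi_k=\Pr(|E(G)\cap P|=k)$, and take a graph with $k\le2\gamma\mu$ edges in $P$. Choose $ab\in P$ with $a\in V_i$ and $b\in V_j$, a neighbor $b'\in V_j$ of $a$, and a neighbor $a'\in V_i$ of $b$. There are at least $|P|t^2$ choices.

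Discard the $O(knt)$ choices in which $ab$ is an edge or one of $ab',a'b$ lies in $P$. Discard also the $O(nt^3)=o(|P|t^2)$ choices in which $a'$ and $b'$ are equal or adjacent. For small $\gamma$, at least $|P|t^2/2$ choices remain.

Replacing $ab',a'b$ by $ab,a'b'$ gives a graph with $k+1$ or $k+2$ edges in $P$. Each such graph arises in $O((k+2)nt)$ ways. For small $\gamma$ it follows that $\pi_k\le(\pi_{k+1}+\pi_{k+2})/8$.

Downward induction now gives $\pi_k\le2^{k-2\gamma\mu}$, a bound that is trivial for $k\ge2\gamma\mu$. Summing over $k\le\gamma\mu$ proves the claim. ∎

**Lemma 9** (Sparsity and expansion). *There are constants $C_1,k_0,\varepsilon,\varepsilon'>0$ such that w.h.p. the following hold.*

1. *Any $s\le\varepsilon n$ vertices, $s\ge1$, span at most $C_1s(\log t+ts/n)<ts/4$ edges.*
2. *$G$ has no clique on $k_0$ vertices. Any two vertices have at most $6$ common neighbors if $t\le n^{1/3}$, and $O(tn^{-\xi}\log n)$ otherwise.*
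3. *If $T\neq\emptyset$ and each vertex of $T$ has at most $r\le\varepsilon't$ neighbors in $S=V\setminus T$, then $|S|\le2rn/t$. In particular, $G$ is connected.*

*Proof.* **Item 1.** Put $y=ts/n$ and $x=C_1(\log t+y)$, where $C_1=\max(3,e^2C)$. For small $\varepsilon$ we have $x<t/4$ and $\lceil xs\rceil\le\delta nt$. By Lemma 8, the failure probability for a given $s$ is at most
$$\Big[\frac{et}{y}\Big(\frac{eCy}{x}\Big)^x\Big]^s\le\Big[\frac{e^2Ct}{x}\,e^{1-x}\Big]^s\le t^{-s}.$$
These bounds sum to $o(1)$.

**Item 2.** The expected number of $k_0$-cliques is at most $n^{k_0}(Cn^{-\xi})^{\binom{k_0}2}$, which is $o(1)$ for large $k_0$. The probability that two vertices have $r$ common neighbors is at most $n^2(eC^2t^2/(rn))^r$. Take $r=7$ if $t\le n^{1/3}$. Otherwise take a large constant multiple of $t^2/n+\log n$.

**Item 3.** Whenever $d_{ij}>0$, each vertex of $T\cap V_i$ has at least $t/2$ neighbors in $T\cap V_j$. By item 1, $|T|>\varepsilon n$. We also have $\Delta|T\cap V_j|\ge t|T\cap V_i|/2$ along each edge of $Q$, so $T$ has $\Omega(n)$ vertices of every color.

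Suppose that $|S|>\varepsilon n$. Then $\Omega(n^2)$ pairs between $S$ and $T$ have the colors of some edge of $Q$. Lemma 8 and a union bound over the $2^n$ sets $T$ give $e(S,T)=\Omega(nt)$. For small $\varepsilon'$ this contradicts $e(S,T)\le rn$.

So $|S|\le\varepsilon n$, and item 1 gives $t|S|/2\le e(S,T)\le rn$. Connectivity is the case $r=0$. ∎

**Proposition 3.** *If $t\to\infty$, then w.h.p. $G$ is identified or $Q\subseteq G$.*

*Proof.* By Lemma 1, it suffices to rule out that $Q\not\subseteq G$ while $G$ has a retraction $\varphi$ with image $S\ne V$.

If $v\notin S$, its neighbors in $S$ are common neighbors of $v$ and $\varphi(v)$. Lemma 9 therefore gives $|S|\le12n/t$ if $t\le n^{1/3}$, and $|S|=O(n^{1-\xi}\log n)$ otherwise.

For $ij\in E(Q)$, let $P_{ij}$ be the set of pairs of distinct vertices with colors $i,j$ whose images are equal or non-adjacent. No such pair is an edge of $G$. We claim that $|P_{ij}|=\Omega(n^2)$ for some $ij$.

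- If $Q$ is loopless, choose independent uniform vertices $v_i\in V_i$. Their images never form a copy of $Q$. So for some edge $ij$, we have $v_iv_j\in P_{ij}$ with probability at least $1/|E(Q)|$.
- If $Q$ has a loop $ii$, then any $k_0$ vertices of $V_i$ contain a pair from $P_{ii}$, because their images do not form a $k_0$-clique. Averaging proves the claim.

Fix such an edge $ij$.

*Case 1: $t>n^{1/3}$.* The set $P_{ij}$ is determined by $ij$, the map $\varphi$, and the graph $G[S]$. The number of possibilities is at most
$$q^2n^n(n+1)^{O(tn^{1-\xi}\log n)}=e^{o(nt)}.$$
By Lemma 8, each possible set of size $\Omega(n^2)$ avoids $E(G)$ with probability $e^{-\Omega(nt)}$. So w.h.p. none does.

*Case 2: $t\le n^{1/3}$.* By Lemma 9, every subgraph of $G[S]$ has average degree $O(\log t)$. So $G[S]$ has an orientation with out-degrees at most $k=O(\log t)$.

We use the sampling argument of Lokshtanov et al. (2020). Mark each vertex of $S$ independently with probability $1/(k+1)$. Let $I$ be the set of marked vertices without a marked out-neighbor. Then $I$ is independent, and it contains any two given equal or non-adjacent vertices with probability at least $e^{-2}(k+1)^{-2}$.

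For some outcome, the independent set $J=\varphi^{-1}(I)$ therefore contains $\Omega(n^2/\log^2t)$ pairs with colors $i,j$. By Lemma 8, a given set with this many such pairs is independent with probability at most $\exp(-\Omega(nt/\log^2t))$. There are only $2^n$ sets, so w.h.p. no such $J$ exists. ∎

## E Proofs of the Results on Discriminative Power

*Proof of Theorem 1.* By passing to subsequences, we may assume that $t$ is constant or tends to infinity. In the first case we reduce the type as in Appendix A. By Lemmas 4 and 9, $G$ is connected w.h.p. By Propositions 2 and 3, w.h.p. $Q\not\subseteq G$ implies that $G$ is identified.

For the converse, recall that the graphs containing $Q$ are at distance zero from one another. The identified graphs among them thus form at most one isomorphism class.

For constant $t$, (2) bounds the probability of an isomorphism class by $n!\,e^{O(n)}n^{-m}=o(1)$. For $t\to\infty$, apply Lemma 8 to $\Omega(nt)$ edges of each member of the class. This gives the bound $n!\,(Cn^{-\xi})^{\Omega(nt)}=o(1)$. ∎

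*Proof of Corollary 1.* **Item 1.** A tree $Q$ embeds greedily in every graph of the class.

**Item 2.** A simple graph contains no loop, so this follows from Theorem 1 and Proposition 2.

**Item 3.** We use the usual moment calculation for small subgraphs (Bollobás, 2001). By symmetry, a pair with colors $i\ne j$ is an edge with probability $p_{ij}=d_{ij}/n_j$, which is $\Theta(t/n)$ for $ij\in E(Q)$. By independence, a subgraph $F\subseteq Q$ has $\Theta(n^{|V(F)|}(t/n)^{|E(F)|})$ copies in expectation. If $t\ll n^{1-1/\rho}$, this tends to zero for a densest $F$. So w.h.p. $Q\not\subseteq G$.

For the other direction, consider two distinct pairs with colors $i,j$. If they share a vertex, both are edges with probability at most $p_{ij}^2$. If they are disjoint, symmetry bounds this probability by
$$\frac{(n_id_{ij})^2}{n_i(n_i-1)n_j(n_j-1)}=(1+o(1))p_{ij}^2.$$
Let $X$ count the copies of $Q$. Grouping pairs of copies by the set $J$ of colors on which they agree gives
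$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le1+o(1)+O\Big(\sum_{J\ne\emptyset}n^{-|J|}(t/n)^{-|E(Q[J])|}\Big).$$
If $t\gg n^{1-1/\rho}$, the sum tends to zero, and Chebyshev's inequality gives $Q\subseteq G$ w.h.p. Theorem 1 now yields both limits.

**Item 4.** Reduce the type. Then $Q\subseteq G$ exactly when $G$ has a forward cycle of length $\ell$. With indices modulo $\ell$, the expected number of these cycles in the pairing model is
$$\frac{\prod_{i=1}^{\ell}n_i\,d_{i,i-1}\,d_{i,i+1}}{\prod_{i=1}^{\ell}n_i\,d_{i,i-1}}=\prod_{i=1}^{\ell}d_{i,i+1}=:\lambda.$$
By Lemma 2, this count is asymptotically Poisson and independent of the numbers of loops and double edges. Hence $\Pr(Q\not\subseteq G)\to e^{-\lambda}$, and Theorem 1 gives $p_n\to e^{-\lambda}$. ∎
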